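# Sharp rates for low rank tomography with finitely many measurement bases

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider non-adaptive tomography of states of known rank $r<d$ on $\mathbb C^d$, using $k$ orthonormal bases. We ask how close the large-sample Frobenius mean square error can come to that of the covariant measurement when the bases and their weights are chosen freely. With the error maximised over the spectrum and averaged over the support of the state, we prove that the relative excess is at least $c_r/(kn^r)$, where $n$ is the least integer with $\binom{n+d-1}{n}\ge 2kd$. This is attained, up to a factor depending only on $r$, once $k$ exceeds a constant depending only on $r$. For fixed rank, independent random bases are therefore of optimal order precisely when $k$ is at most polynomial in $d$.

In fixed dimension the optimal rate is $k^{-1-r/(d-1)}$. The same rate holds in the worst case over states with positive outcome probabilities, for $r=1$ and $r=d-1$, and up to a factor $\log k$ for the other ranks. We also show that, in fixed dimension, $\Theta(\epsilon^{-2(d-1)/d})$ weighted bases are necessary and sufficient to match the covariant Fisher information to relative accuracy $\epsilon$ at every pure state.

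## 1. Introduction

Quantum state tomography reconstructs an unknown state from measurements on identically prepared systems. Its cost depends both on the number $N$ of copies and on the number $k$ of measurement settings. For states of low rank, compressed sensing shows that few settings suffice for identification [3, 4]. The statistical question is how much accuracy this economy costs.

Acharya and Guţă [1], building on [2], studied this question through the mean square error (MSE) of efficient estimators,

$$
\mathbb E\|\hat\rho-\rho\|_2^2=\frac{R}{N}+o(N^{-1}), \tag{1}
$$

where $R$ is the trace of the inverse Fisher information on the manifold of rank-$r$ states. The benchmark is the covariant measurement, which uses a fresh uniformly random basis for each copy. It minimises the unitarily averaged error among non-adaptive measurements [5]. With $D=2rd-r^2-1$ the number of parameters, the bounds in [1] ask for $O(\epsilon^{-2}\lambda_{\min}^{-1}\log D)$ random bases to come within a factor $1+\epsilon$ of the benchmark at a given state. They ask for $O(r\log D)$ bases to obtain $R=O(D)$ whatever the spectrum.

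Later work on finite designs concerns mainly pure states. Zhu and Hayashi [6] proved that no finite measurement reproduces the covariant Fisher information at all pure states. Xiao, Yang and Zhu [7] showed that $O(\epsilon^{-2}\log(1/\epsilon))$ random bases do so to accuracy $\epsilon$; see also [9]. Their lower bound is of order $\epsilon^{-2}$ as $d\to\infty$, but only $\epsilon^{-1}$ in fixed dimension. They also bound the mean square deviation of the Fisher information from below, sharply for mutually unbiased bases, but this bound is vacuous for $k>2d$. Yang, Xiao and Zhu [8] showed that projective $t$-designs have accuracy $O(t^{-2})$ in fixed dimension. These results determine the required number of bases for a qubit. For each $d\ge3$ they leave its exponent anywhere between $1$ and $2$.

In this paper we determine how far the random design of [1] can be improved by any choice of bases. Theorems 1 and 2 show that the least relative excess MSE, maximised over spectra and averaged over supports, is

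$$
\asymp_r\ \frac1{k\,n^r},\qquad n=\min\Big\{j:\binom{j+d-1}{j}\ge 2kd\Big\},
$$

for all $d>r$ and all $k\ge Cr\log(2r)$. Independent bases have excess of order $1/k$, so $n^r$ is the full gain available from design. Theorem 3 treats the worst case in fixed dimension. For pure states it shows that the missing exponent above is $2-2/d$.

The methods come from discrepancy theory. At a rank-deficient state, the Fisher information is the integral of a function that is discontinuous on the kernel of the state. We bound the integration error from below by harmonic analysis, in the manner of Beck [10] and of Bourgain, Lindenstrauss and Milman [11], combined with Welch's argument [13]. For the upper bound we combine partial colouring with exact integration of polynomials, an idea we take from Matoušek's work on zonotopes [12].

## 2. Quantum tomography with finitely many bases

Throughout, $1\le r<d$. Unmarked norms of matrices and tensors are Hilbert–Schmidt norms. Constants $C$ are absolute, while $c_r,C_r$ and $c_d,C_d$ depend only on their subscripts.

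A *design with $k$ bases* consists of at most $k$ orthonormal bases $\mathbf s_i$ and positive weights $w_i$ summing to one. A fraction $w_i$ of the copies is measured in $\mathbf s_i$. We identify the design with the probability measure

$$
\nu=\frac1d\sum_i w_i\sum_{e\in\mathbf s_i}\delta_e
$$

on projective space, and write $\nu(f)$ for the integral of $f$. The covariant measurement corresponds to the uniform measure $\mu$. Both satisfy

$$
d\,\nu(ee^*)=\mathbf 1. \tag{2}
$$

Let $\rho$ have rank $r$ and support projection $P$, and put $Q=\mathbf 1-P$. The tangent space $T_P$ consists of the traceless Hermitian $X$ with $QXQ=0$. Writing $X(e)=\langle e,Xe\rangle$, the Fisher information and the constant in (1) are

$$
\langle X,I(\rho|\nu)X\rangle=d\,\nu\!\left(\frac{X(e)^2}{\rho(e)}\right),\qquad R(\rho|\nu)=\operatorname{Tr}I(\rho|\nu)^{-1}.
$$

Outcomes with $\rho(e)=0$ are omitted, and $R=\infty$ if the information is singular. This $R$ is the quantity $\operatorname{Tr}[I^{-1}G]$ of [1], written in coordinates with $G=\mathbf 1$.

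We call $P$ *regular* if $Pe\ne0$ for $\nu$-almost every $e$. For a finite design this means that all outcome probabilities are positive, as the usual derivation of (1) requires. Almost every $P$ is regular with respect to the uniform measure $dP$.

For a unit vector $e$ we use the notation

$$
x=Pe,\qquad y=Qe,\qquad u=|x|^2,\qquad z=yx^*/\sqrt u .
$$

We also abbreviate $I=I(P/r|\nu)$, $\bar I=I(P/r|\mu)$ and $E=I-\bar I$. The following lemma is proved in Appendix A. The matrix $\bar I$ was computed in [2].

**Lemma 1.** *We have $\frac12\le\bar I\le1$ and*

$$
\operatorname{Tr}\bar I^{-1}=R_*:=D+r-1/r\in[d,2rd].
$$

*If $P$ is regular, then $I\le 2r$, $\operatorname{Tr}[\bar I^{-2}E]=0$, and*

$$
R(P/r|\nu)-R_*\ \ge\ \frac{\|E\|^2}{2r}\ \ge\ rd^2\,\|\nu(z\otimes z)\|^2 .
$$

Lemma 3 below shows that $R_*$ is the largest covariant error over all rank-$r$ states. We therefore measure the cost of a design by its *excess*

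$$
\varepsilon(P|\nu)=\sup_{\rho:\ \operatorname{supp}\rho=P}\frac{R(\rho|\nu)}{R_*}-1 .
$$

Finally, put $b(j)=\binom{j+d-1}{j}$, and let $n$ be the least integer with $b(n)\ge2kd$. Note that $n\ge 2$.

## 3. Bounds for the excess MSE

**Theorem 1.** *Every design with $k$ bases, and more generally every rank-one POVM with at most $kd$ outcomes, satisfies*

$$
\int\varepsilon(P|\nu)\,dP\ \ge\ \frac{(2r)^{-2r}}{k\,n^r}.
$$

*The bound already holds for the states $P/r$.*

The proof compares two measures of non-uniformity,

$$
\mathcal A(\nu)=\int\|\nu(z\otimes z)\|^2\,dP,\qquad 
\Delta_j(\nu)=\iint|\langle e,e'\rangle|^{2j}\,d\nu(e)\,d\nu(e')-\frac1{b(j)}\ \ge 0 .
$$

The second is the excess frame potential of order $j$. The comparison is proved in Appendix B.

**Lemma 2.** *Every probability measure satisfying (2) obeys*

$$
\mathcal A(\nu)\ge(2r)^{2-2r}\sum_{j\ge2}j^{-r-1}\Delta_j(\nu).
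$$

*For $r=1$ we have the identity $\mathcal A(\nu)=\sum_{j\ge2}\Delta_j(\nu)/(j(j-1))$.*

*Proof of Theorem 1.* The measure $\nu$ has at most $kd$ atoms. Keeping only the diagonal terms of the double integral gives

$$
\Delta_j\ge\Big(\frac1{kd}-\frac1{b(j)}\Big)_+, \tag{3}
$$

which is at least $1/(2kd)$ for $j\ge n$. Lemmas 1 and 2 now give

$$
\int\varepsilon\,dP\ge\frac d2\,\mathcal A(\nu)\ge\frac{(2r)^{2-2r}}{4k}\sum_{j\ge n}j^{-r-1}\ge\frac{(2r)^{-2r}}{kn^r}.\qquad\square
$$

The next theorem shows that this is the correct order in both $k$ and $d$.

**Theorem 2.** *Let $k\ge Cr\log(2r)$.*

*(i) Some design with $k$ bases satisfies $\int\varepsilon(P|\nu)\,dP\le C_r/(kn^r)$.*

*(ii) For $k$ independent uniform bases with equal weights, $\int\varepsilon(P|\nu)\,dP$ is at most $C_r/k$ with probability at least $4/5$. It is at least $c_r/k$ with probability at least $1/12$.*

Since $d^j/j!\le b(j)\le d^j$, the integer $n$ stays bounded exactly when $\log k/\log d$ does. In that regime, no design improves on random bases by more than a constant factor. In fixed dimension, on the other hand, $n\asymp k^{1/(d-1)}$ and the exponent changes. There we can control all supports at once.

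**Theorem 3.** *Fix $d$ and $r<d$. Put $\eta_k=k^{-1-r/(d-1)}$. Let $\Lambda_k=1$ if $r\in\{1,d-1\}$, and $\Lambda_k=\log k$ otherwise. For all sufficiently large $k$,*

$$
c_d\,\eta_k\le\inf_\nu\ \sup_{P\ \mathrm{regular}}\varepsilon(P|\nu)\le C_d\,\Lambda_k\eta_k,
$$

$$
c_d\,\eta_k\le\inf_\nu\ \sup_{P}\ \|I(P/r|\nu)-I(P/r|\mu)\|^2\le C_d\,\Lambda_k\eta_k,
$$

*where the infima are over designs with $k$ bases. A single design attains both upper bounds.*

Two further lemmas underlie the upper bounds. Let $\mathcal P_t$ be the space of real functions on projective space given by polynomials of degree $t$ in $e$ and degree $t$ in $\bar e$. These spaces are nested, and $\dim\mathcal P_t=b(t)^2$. A design is *exact on $\mathcal P_t$* if it agrees with $\mu$ there.

The first lemma reduces all spectra, including nearly pure ones, to the integration of one bounded function. Its point is that the excess is quadratic in the integration error.

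**Lemma 3.** *Every rank-$r$ state satisfies $R(\rho|\mu)\le R_*$. Moreover, there are functions $F_P$ on projective space, with values in a fixed Euclidean space, that have the following properties.*

*(a) We have $\|F_P\|\le C_r$, and $F_P=0$ where $u=0$. The coordinates of $u^2F_P$ lie in $\mathcal P_3$. For an orthogonal representation $O$ of the unitary group, $F_{UPU^*}(Ue)=O_UF_P(e)$.*

*(b) With $\delta_P=d\,\|\nu(F_P)-\mu(F_P)\|$, we have $\|E\|\le C_r\delta_P$ for every $P$.*

*(c) If $P$ is regular and $I\ge1/36$, then $\varepsilon(P|\nu)\le C_r\delta_P^2/d$.*

This takes the place of the matrix inequality $I(P/r|\mu)\le I(\rho|\mu)$ in [1, Lemma 1], which can fail for unequal eigenvalues. Indeed, for $r=2<d$, the information in a direction coupling the $i$-th eigenvector to the kernel is $a_i=\int_0^1t_i(\lambda_1t_1+\lambda_2t_2)^{-1}dt$, where $t_1=t$ and $t_2=1-t$. If $\lambda_1>\lambda_2$, then $a_1<a_2$ and $\lambda_1a_1+\lambda_2a_2=1$. Thus $a_1$ is below its value $1$ at $P/2$.

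The second lemma constructs the designs.

**Lemma 4.** *Let $L\ge1$ be an integer with $100\,b(4L)^2\le k$, and put*

$$
\tau^2=9\,r!\left(\frac{d}{L(L+d)}\right)^r,\qquad \Lambda=1+\log_+\!\big(L^{2r(d-r)}/k\big).
$$

*There is a design with $k$ bases, exact on $\mathcal P_{4L}$, such that*

$$
\int\delta_P^2\,dP\le\frac{C_r\,d\,\tau^2}{k},\qquad \sup_P\delta_P^2\le\frac{C_d\,\Lambda\,\tau^2}{k}.
$$

Lemmas 3 and 4 are proved in Appendices C and D, and Theorems 2 and 3 in Appendix E.

## 4. The pure state model

For pure states the infidelity is half the squared Frobenius distance, so the results above apply to both losses. The lower bound also takes a more explicit form.

When $r=1$, Appendix A shows that $I=\mathbf 1+B$, where $B$ has symmetric spectrum and $\|B\|^2=2d^2\|\nu(z\otimes z)\|^2$. Pairing the eigenvalues gives $\operatorname{Tr}I^{-1}\ge 2(d-1)+\|B\|^2$. By Lemma 2 and (3),

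$$
\int\varepsilon(P|\nu)\,dP\ \ge\ \frac{d^2}{d-1}\sum_{j\ge2}\frac1{j(j-1)}\Big(\frac1{kd}-\frac1{b(j)}\Big)_+\ \ge\ \frac1{2k(n-1)} .
$$

The quantity $d^2\mathcal A/(d-1)$ is four times the mean Fisher anisotropy of [7], which is now bounded away from zero for every $k$.

For a single qubit the series telescopes. Every design with $k$ bases then has average excess at least

$$
\frac1{k(2k-1)} .
$$

By Theorem 3, the order $k^{-2}$ is attainable uniformly over regular pure states.

Since $\bar I=\mathbf 1$ for pure states, the second part of Theorem 3 gives a quantitative form of the Zhu–Hayashi theorem.

**Corollary.** *Fix $d\ge2$. As $\epsilon\to0$, the least $k$ for which some design with $k$ bases satisfies*

$$
(1-\epsilon)\,I(\rho|\mu)\le I(\rho|\nu)\le(1+\epsilon)\,I(\rho|\mu)\quad\text{for every pure }\rho
$$

*is $\Theta(\epsilon^{-2(d-1)/d})$.*

For a qutrit, for example, the answer is $\Theta(\epsilon^{-4/3})$. Neither the lower bound $\epsilon^{-1}$ nor the upper bound $\epsilon^{-2}\log(1/\epsilon)$ of [7] is sharp in any fixed dimension $d\ge3$.

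## 5. Conclusions

At full rank, a finite projective 2-design already attains the worst-case error of the covariant measurement [16]. At every lower rank no finite design does, and we have determined the order of the unavoidable excess. For fixed rank, random bases have the optimal average excess as long as their number is polynomial in the dimension. Beyond that range, designed bases gain a factor $n^r$ and no more.

The designs of Lemma 4 are not explicit, and they use unequal weights. We do not know whether the logarithm in Theorem 3 is needed for $1<r<d-1$. We have not optimised the dependence of the constants on $r$, nor on $d$ in the worst-case bounds.

## Appendix A. Proof of Lemma 1

The orthogonal projection of $ee^*$ onto $T_P$ is

$$
v=\Big(xx^*-\frac urP\Big)+(xy^*+yx^*).
$$

Hence $I=rd\,\nu(v\otimes v/u)$ and $\|v\|^2\le2u$.

***The mean information.*** Split $T_P$ into an inner part, the traceless matrices supported on $P$, and an outer part, the matrices $X=(W+W^*)/\sqrt2$ with $W=QWP$. The corresponding components of $v$ have squared norms $u^2(1-1/r)$ and $2u(1-u)$. By (2), $\nu(u)=r/d$. At regular $P$, the two diagonal blocks of $I$ therefore have traces $r(r-1)$ and $2r(d-r)$, whatever the design. This is the trace identity of Gill and Massar [15].

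The two parts are inequivalent irreducible real representations of $U(r)\times U(d-r)$, of dimensions $r^2-1$ and $2r(d-r)$. Thus $\bar I=\frac r{r+1}\mathbf 1\oplus\mathbf 1$, with the first block absent if $r=1$. This gives the value of $R_*$ and the identity $\operatorname{Tr}[\bar I^{-2}E]=0$.

***Bound on the largest eigenvalue.*** For $X\in T_P$ put $Y=PXP+2PXQ$. Then $X(e)=\operatorname{Re}\langle Ye,x\rangle$, so $X(e)^2\le u|Ye|^2$. By (2),

$$
\langle X,IX\rangle\le r\|Y\|^2\le2r\|X\|^2 .
$$

***The excess.*** We may assume that $I$ is invertible. Take the trace of

$$
I^{-1}=\bar I^{-1}-\bar I^{-1}E\bar I^{-1}+\bar I^{-1}EI^{-1}E\bar I^{-1}.
$$

The middle term has trace zero. The last has trace at least $\|E\|^2/(2r)$, since $I^{-1}\ge1/(2r)$ and $\bar I^{-1}\ge1$.

On the outer part,

$$
\langle X,IX\rangle=rd\,\nu\big(|\langle z,W\rangle|^2\big)+rd\operatorname{Re}\nu\big(\langle z,W\rangle^2\big).
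$$

Let $B$ be the real symmetric operator defined by the second term. It changes sign under $W\mapsto iW$, while the first term and $\bar I$ do not. So $B$ has symmetric spectrum and is orthogonal to both, which gives $\|E\|\ge\|B\|$. Writing $W$ in real coordinates gives $\|B\|^2=2r^2d^2\|\nu(z\otimes z)\|^2$. For $r=1$, the first term equals $\|W\|^2$ by (2), so $I=\mathbf 1+B$. $\square$

## Appendix B. Proof of Lemma 2

***Standard facts.*** We use the following; see [17, 18]. The complexified spaces $H_\ell=\mathcal P_\ell\ominus\mathcal P_{\ell-1}$ are inequivalent irreducible representations that span $L^2(\mu)$. Their dimensions are

$$
h_\ell=\frac{(2\ell+d-1)\,(\ell+d-2)!^2}{(d-1)!\,(d-2)!\,\ell!^2}.
$$

The normalised zonal function of $H_\ell$ is $\omega_\ell(t)=P_\ell^{(d-2,0)}(2t-1)/\binom{\ell+d-2}{\ell}$, where $t=|\langle e,e'\rangle|^2$. The kernel $t^j$ acts on $H_\ell$ with eigenvalue

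$$
\lambda_{j\ell}=\frac{(d-1)!\,j!^2}{(j-\ell)!\,(j+\ell+d-1)!}\quad(\ell\le j),
$$

and with eigenvalue zero for $\ell>j$.

For integers $\alpha\ge1$ and $\beta\ge0$, the Jacobi polynomials $q_m(u)=P_m^{(\alpha,\beta)}(1-2u)$ are orthogonal for the weight $w(u)=u^\alpha(1-u)^\beta$. They satisfy

$$
\int_0^1q_m^2w=\frac{(m+\alpha)!\,(m+\beta)!}{(2m+\alpha+\beta+1)\,m!\,(m+\alpha+\beta)!},\qquad
\int_0^1\frac{q_mw}{u}=\mathrm B(\alpha,m+\beta+1). \tag{4}
$$

The second formula follows from Rodrigues' formula by $m$ integrations by parts.

Let $N_\ell=\sum_i|\nu(Y_{\ell i})|^2$, where $(Y_{\ell i})_i$ is an orthonormal basis of $H_\ell$. Then $N_0=1$, and $N_1=0$ by (2). Consequently

$$
\Delta_j=\sum_{\ell\ge2}\lambda_{j\ell}N_\ell. \tag{5}
$$

Fix $P$, and let $Z_\ell$ be the component in $H_\ell$ of the function $Z=z\otimes z$. Schur orthogonality gives

$$
\mathcal A(\nu)=\sum_\ell\kappa_\ell N_\ell,\qquad \kappa_\ell=\mu(\|Z_\ell\|^2)/h_\ell. \tag{6}
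$$

***The coefficients $\kappa_\ell$.*** Under $\mu$, the variable $u$ has the $\mathrm{Beta}(r,d-r)$ law, and the directions of $x$ and $y$ are uniform and independent of $u$ and of each other. Take $\alpha=r+1$ and $\beta=d-r+1$.

Let $g$ be an entry of $(yx^*)^{\otimes2}$. We claim that $g\,q_m(u)\in H_{m+2}$. It has degree at most $m+2$ in each of $e$ and $\bar e$. If $f\in\mathcal P_\ell$, averaging over the phases of $x$ and $y$ shows that the conditional mean of $\bar gf$ given $u$ is $u^2(1-u)^2$ times a polynomial of degree at most $\ell-2$. It is zero if $\ell<2$. So $g\,q_m(u)$ is orthogonal to $f$ whenever $\ell<m+2$, as claimed.

Now $Z=(yx^*)^{\otimes2}/u$ and $\|(yx^*)^{\otimes2}\|^2=u^2(1-u)^2$. Expanding $1/u$ in the $q_m$ by means of (4), we find $Z_0=Z_1=0$. For $\ell\ge2$,

$$
\mu(\|Z_\ell\|^2)=\frac{r!^2}{\mathrm B(r,d-r)}\,\frac{(2\ell+d-1)\,(\ell-2)!\,(\ell+d-r-1)!}{(\ell+r-1)!\,(\ell+d)!}. \tag{7}
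$$

***Comparison with frame potentials.*** For integers $\ell>a\ge1$, Gauss's formula for ${}_2F_1(\ell-a,\ell+1;2\ell+d;1)$ gives

$$
\sigma_a(\ell):=\sum_{j\ge\ell}\frac{(j-a-1)!}{j!}\,\lambda_{j\ell}
=\frac{(d-1)!\,(d+a-2)!\,(\ell-a-1)!\,\ell!}{(\ell+d+a-1)!\,(\ell+d-2)!}.
$$

Comparing with (7), we obtain

$$
\frac{\kappa_\ell}{\sigma_1(\ell)}=r\,r!\prod_{i=1}^{r-1}\frac{d-1-i}{(\ell+i)(\ell+d-1-i)},\qquad
\frac{\sigma_r(\ell)}{\sigma_1(\ell)}=\prod_{i=1}^{r-1}\frac{d-1+i}{(\ell-1-i)(\ell+d+i)},
$$

where the second identity needs $\ell>r$. For $r=1$ we have $\kappa_\ell=\sigma_1(\ell)$, and (5) and (6) give the identity in the lemma.

For general $r$ there are two cases.

- If $\ell>r$, then $\frac{d-1+i}{d-1-i}\le2r$ and $\frac{\ell+i}{\ell-1-i}\le2r$. Hence $\sigma_r(\ell)\le(2r)^{2r-2}\kappa_\ell$.
- If $2\le\ell\le r$, each factor in the first product is at least $(2r)^{-2}$. Hence $\sigma_1(\ell)\le(2r)^{2r-2}\kappa_\ell$.

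The sum $\sum_jj^{-r-1}\lambda_{j\ell}$ is at most $\sigma_1(\ell)$, and at most $\sigma_r(\ell)$ when $\ell>r$. It is therefore at most $(2r)^{2r-2}\kappa_\ell$ for all $\ell\ge2$. Multiplying by $N_\ell$ and summing over $\ell$ completes the proof. $\square$

## Appendix C. Proof of Lemma 3

Write $\rho_0=P/r$, $V=v\otimes v/u$ and $S=xx^*/u$, with $V=S=0$ where $u=0$. As an operator on $T_P$, $V$ is positive with trace at most $2$. For Hermitian $\rho$ supported on $P$, define

$$
J(\rho)=r^2d\,\nu\big(V\operatorname{Tr}[\rho S]\big),
$$

and let $\bar J(\rho)$ be the same expression with $\mu$ in place of $\nu$. Then $J(\rho_0)=I$, and $0\le J(\rho)\le rI$ for states $\rho$.

***A bound valid for all spectra.*** Suppose that $P$ is regular and $I$ is invertible. Consider the $T_P$-valued statistic $\Theta(e)=I^{-1}v/\rho_0(e)$. It satisfies $d\,\nu(\Theta X(e))=X$ for all $X\in T_P$. Also $d\,\nu(\Theta\rho_0(e))=0$, since the projection of $\mathbf 1$ onto $T_P$ vanishes.

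At any state $\rho$ with support $P$, the statistic therefore has mean $\rho-\rho_0$, and its mean has the identity as derivative along $T_P$. The Cramér–Rao inequality gives

$$
R(\rho|\nu)\le\operatorname{Tr}[I^{-2}J(\rho)]-\|\rho-\rho_0\|^2. \tag{8}
$$

The function $\operatorname{Tr}[\bar I^{-2}\bar J(\rho)]$ is linear in $\rho$ and invariant under unitaries of the support. On states it therefore equals its value $R_*$ at $\rho_0$. Taking $\nu=\mu$ in (8) proves the first assertion.

***Definition of $F_P$.*** Define a Hermitian matrix $\Gamma(e)$ supported on $P$ by requiring, for all Hermitian $\rho$ supported on $P$,

$$
\operatorname{Tr}[\rho\,\Gamma(e)]=r^2\operatorname{Tr}[\bar I^{-2}V]\operatorname{Tr}[\rho S]-r\operatorname{Tr}\big[V\big(\bar I^{-2}\bar J(\rho)\bar I^{-1}+\bar I^{-1}\bar J(\rho)\bar I^{-2}\big)\big].
$$

The right side is bounded by $C_r$ on states, so $\|\Gamma(e)\|\le C_r$. Put $F_P=(V\otimes S,\ \Gamma)$. Property (a) follows from the definitions.

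Contracting $V\otimes S$ with $\rho$ gives $\|J(\rho)-\bar J(\rho)\|\le r^2\delta_P$ for states $\rho$. Taking $\rho=\rho_0$ gives (b).

***Expansion of the error.*** Expand $\operatorname{Tr}[I^{-2}J(\rho)]$ along the segment from $(\bar I,\bar J(\rho))$ to $(I,J(\rho))$. The constant term is $R_*$. The linear term is $\operatorname{Tr}[\rho G]$, where $G=d\,(\nu-\mu)(\Gamma)$. At $\rho=\rho_0$ it equals $-\operatorname{Tr}[\bar I^{-2}E]=0$, so in general it equals $\operatorname{Tr}[(\rho-\rho_0)G]$.

On the segment, the first operator is at least $1/36$ and the second lies between $0$ and $2r^2$. Each term of the second derivative is the trace of a product with two factors taken from $E$ and $J(\rho)-\bar J(\rho)$. All its other factors have operator norm at most $C_r$. The remainder is thus at most $C_r\delta_P^2$, and (8) gives

$$
R(\rho|\nu)-R_*\le\operatorname{Tr}[(\rho-\rho_0)G]-\|\rho-\rho_0\|^2+C_r\delta_P^2\le\tfrac14\|G\|^2+C_r\delta_P^2 .
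$$

Since $\|G\|\le\delta_P$ and $R_*\ge d$, this proves (c). $\square$

## Appendix D. Proof of Lemma 4

We use the following theorem [14, Theorem 4].

**Theorem (Lovett–Meka).** *Let $a_j\in\mathbb R^m$ and $\gamma_j\ge0$ satisfy $\sum_j\exp(-\gamma_j^2/16)\le m/16$. Then there is $\chi\in[-1,1]^m$, with at least $m/2$ coordinates equal to $\pm1$, such that $|\langle\chi,a_j\rangle|\le\gamma_j\|a_j\|$ for all $j$.*

The published statement has finitely many constraints and coordinates arbitrarily close to $\pm1$. The version above, with countably many constraints, follows by compactness.

***Variance of a random basis.*** Let $f$ be vector valued and square integrable, with $\mu(f)=0$. For a uniformly random basis $\mathbf s$,

$$
\mathbb E\Big\|\sum_{e\in\mathbf s}f(e)\Big\|^2=d\sum_{\ell\ge1}\big(1+(d-1)\omega_\ell(0)\big)\mu(\|f_\ell\|^2)\le2d\,\mu(\|f\|^2). \tag{9}
$$

Here we used $|\omega_\ell(0)|=\binom{\ell+d-2}{\ell}^{-1}\le1/(d-1)$.

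***Isolating the singularity.*** Let $\pi_L=q_L/q_L(0)$, with Jacobi parameters $\alpha=r$ and $\beta=d-r-1$. Since $(\pi_L-1)/u$ has degree less than $L$, orthogonality and (4) give

$$
\mu(\pi_L(u)^2)=\mu(\pi_L(u))=\binom{L+r}{r}^{-1}\prod_{i=1}^r\frac{d-i}{L+d-i}\le\frac{\tau^2}9 .
$$

We have $\pi_L'(0)=-\theta_L$, where $\theta_L=L(L+d)/(r+1)$ and $\theta_{2L}\ge2\theta_L$. Hence

$$
\pi=\frac{\theta_{2L}\pi_L-\theta_L\pi_{2L}}{\theta_{2L}-\theta_L}
$$

has degree at most $2L$ and satisfies $\pi(0)=1$, $\pi'(0)=0$ and $\mu(\pi(u)^2)\le\tau^2$.

Write $\pi_P$ for the function $e\mapsto\pi(|Pe|^2)$, and put $f_P=F_P\pi_P$. Since $u^2$ divides $1-\pi(u)$, the coordinates of $F_P-f_P$ lie in $\mathcal P_{2L+1}$. Every design exact on $\mathcal P_{4L}$ therefore satisfies

$$
(\nu-\mu)(F_P)=(\nu-\mu)(f_P),\qquad \nu(\pi_P^2)=\mu(\pi_P^2)\le\tau^2. \tag{10}
$$

***Covering numbers.*** Let $\mathcal G$ be the class of functions $\langle a,f_P\rangle$, with $\|a\|\le1$ and $P$ arbitrary. Put $p=2r(d-r)$. We claim that, for every $\nu$ exact on $\mathcal P_{4L}$ and every $0<\eta\le1$, the class $\mathcal G$ has an $\eta\tau$-net in $L^2(\nu)$ of size at most

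$$
C_d\,L^p\,\eta^{-C_d}. \tag{11}
$$

The Grassmannian has dimension $p$. So there are at most $C_d(L/\eta)^p$ projections $P'$ such that each $P$ equals $\exp(A)P'\exp(-A)$ for one of them, with $A$ skew-Hermitian and $\|A\|_{\rm op}\le\eta/L$.

The generator induced by $A$ on $\mathcal P_{2L}$ is skew-adjoint in $L^2(\mu)$. Its eigenvalues have modulus at most $4L\|A\|_{\rm op}$, as one sees on monomials in an eigenbasis of $A$. Thus $\|\pi_P-\pi_{P'}\|\le4\eta\tau$ in $L^2(\mu)$, and by exactness also in $L^2(\nu)$.

The functions $\langle a,F_P\rangle$ are uniformly bounded. Each is a ratio of an element of $\mathcal P_3$ to a nonnegative element of $\mathcal P_2$, and is zero where the denominator vanishes. Their subgraphs are thus fixed Boolean combinations of positivity sets of finite-dimensional function spaces. They form a VC class, and so the functions have $\eta$-nets of size $C_d\eta^{-C_d}$ in $L^2$ of any probability measure [22, Lemmas 2.6.15 and 2.6.17, Theorem 2.6.7].

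For each $P'$, apply this to the probability measure proportional to $\pi_{P'}^2\nu$. Combining the two approximations and rescaling $\eta$ proves (11).

***One reduction step.*** Suppose that $\nu$ is exact on $\mathcal P_{4L}$ and has $K>k$ bases. Select the $m=\lceil K/2\rceil$ lightest, each of which has weight at most $2/K$. For a function $g$, let $\vec g$ have coordinates $w_i\sum_{e\in\mathbf s_i}g(e)$, indexed by the selected bases. For real $g$,

$$
\|\vec g\|^2\le 2d^2\,\nu(g^2)/K. \tag{12}
$$

We impose three groups of constraints on $\chi$. Each contributes at most $K/100$ to the sum in the Lovett–Meka theorem, so the total is below $m/16$.

1. Require $\langle\chi,\vec g\rangle=0$ for all $g\in\mathcal P_{4L}$. This takes $b(4L)^2\le K/100$ constraints with threshold zero.

2. Let $\xi_i$ be the function $P\mapsto w_i\sum_{e\in\mathbf s_i}(f_P(e)-\mu(f_P))$, regarded as a vector in $L^2(dP)$. By covariance, averaging over $P$ is equivalent to averaging over the basis. Hence (9) gives $\|\xi_i\|^2\le C_rd\tau^2w_i^2$, and the Gram matrix of the $\xi_i$ has trace at most $C_rd\tau^2/K$. Require $\chi$ to be orthogonal to its top $\lfloor K/100\rfloor$ eigenvectors. The remaining eigenvalues are at most $100/K$ times the trace, and $\|\chi\|^2\le K$. Therefore
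$$
\Big\|\sum_i\chi_i\xi_i\Big\|^2\le C_r\,d\,\tau^2/K. \tag{13}
$$

3. For $j\ge0$, take a $2^{-j}\tau$-net $\mathcal G_j\subset\mathcal G$ as in (11), and put $\mathcal G_{-1}=\{0\}$. Link each $g\in\mathcal G_j$ to a nearest $g'\in\mathcal G_{j-1}$, at distance at most $C_d2^{-j}\tau$. Constrain the vector $\vec g-\vec g\,'$ with threshold $C_d'\sqrt{j+\Lambda}$. By (11), these constraints contribute at most $k/100$ if $C_d'$ is large enough. Summing along chains, using (12), and passing to the limit gives
$$
\sup_{g\in\mathcal G}|\langle\chi,\vec g\rangle|\le C_d\,\tau\sqrt{\Lambda/K}. \tag{14}
$$

Take $\chi$ from the theorem. After changing its sign if necessary, at least $K/8$ coordinates equal $-1$. Replace each selected weight by $w_i(1+\chi_i)$.

By the first group of constraints, the result is again a design exact on $\mathcal P_{4L}$. It has at most $7K/8$ bases. Since $\sum_iw_i\chi_i=0$, equation (10) shows that $d\,\nu(F_P)$ changes by $\sum_i\chi_i\xi_i(P)$. This change is bounded in $L^2(dP)$ by (13), and uniformly in $P$ by (14).

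***Iteration.*** For every $L'\ge L$, Carathéodory's theorem on the compact space of bases gives a finite design exact on $\mathcal P_{4L'}$. By (10) with $L'$ in place of $L$, and the Cauchy–Schwarz inequality, its $\sup_P\delta_P$ tends to zero as $L'\to\infty$.

Start from such a design with $\sup_P\delta_P^2\le\tau^2/k$, and repeat the reduction until at most $k$ bases remain. The successive values of $K$ exceed $k$ and decrease geometrically, so $\sum K^{-1/2}\le Ck^{-1/2}$. The triangle inequality now gives both bounds. $\square$

## Appendix E. Proof of Theorems 2 and 3

***Bound on the smallest eigenvalue.*** Put $M_\nu(X)=d\,\nu(|X(e)|)$. At regular $P$, Cauchy–Schwarz gives $\langle X,IX\rangle\ge M_\nu(X)^2$. For traceless $X$,

$$
\mu(X(e)^2)=\frac{\|X\|^2}{d(d+1)},\qquad \mu(X(e)^4)\le\frac{9\|X\|^4}{d(d+1)(d+2)(d+3)} .
$$

As in [19], the inequality $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}$ yields $M_\nu(X)\ge\|X\|/3$ for every $\nu$ exact on $\mathcal P_4$. Such designs have $I\ge1/9$.

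Now take $k$ independent uniform bases, and a traceless $X$ with $\|X\|=1$. The mean of $M_\nu(X)$ is at least $1/3$. Since $\|U^*XU-U'^*XU'\|_1\le2\|U-U'\|$, it is a $2/\sqrt k$-Lipschitz function on $U(d)^k$, for the $\ell_2$-sum of the Hilbert–Schmidt metrics.

By [20, Corollary 17], a $\Lambda_0$-Lipschitz function on this group falls below its mean by $t$ with probability at most $\exp(-dt^2/(12\Lambda_0^2))$. So $M_\nu(X)\ge1/4$ except with probability $\exp(-ckd)$, for an absolute $c>0$.

The unit traceless Hermitian matrices of rank at most $2r$ have a $1/(24\sqrt r)$-net of size $\exp(Crd\log(2r))$, by the volume argument of [21, Lemma 3.1]. On this set,

$$
|M_\nu(X)-M_\nu(X')|\le\|X-X'\|_1\le2\sqrt r\,\|X-X'\|.
$$

If $k\ge Cr\log(2r)$, a union bound gives $M_\nu\ge1/6$ on the whole set with probability at least $9/10$. Elements of $T_P$ have rank at most $2r$, so on this event $I\ge1/36$ at every regular $P$.

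***Independent bases.*** By (9), $\mathbb E\int\delta_P^2\,dP\le C_rd/k$. Markov's inequality, the preceding paragraph and Lemma 3(c) prove the upper bound in Theorem 2(ii).

For the lower bound, note that $\Delta_2=\|(\nu-\mu)((ee^*)^{\otimes2})\|^2$. This is the squared norm of an average of $k$ independent centred vectors, each of squared norm $1/d-1/b(2)\ge1/(3d)$. Expanding gives $\mathbb E\Delta_2\ge1/(3kd)$ and $\mathbb E\Delta_2^2\le3(\mathbb E\Delta_2)^2$. By the Paley–Zygmund inequality, $\Delta_2\ge1/(6kd)$ with probability at least $1/12$. Lemmas 1 and 2 finish the proof of (ii).

***Choice of the degree.*** We claim that, for every integer $t\ge1$,

$$
k<100\,b(t)^2\quad\Longrightarrow\quad n\le C\,t(t+d)/d. \tag{15}
$$

It suffices to find $j\le Ct(t+d)/d$ with $b(j)\ge200\,d\,b(t)^2$. Put $\zeta=(d-1)/t$, and use $(A/B)^B\le\binom AB\le(3A/B)^B$.

If $\zeta$ exceeds a large absolute constant, then $d\le(1+\zeta)^t$ gives

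$$
200\,d\,b(t)^2\le\big(1800(1+\zeta)^3\big)^t\le(1+\zeta/4)^{4t}\le b(4t).
$$

Otherwise we use $200d\le400^{d-1}$. With $j=\lceil3600(t+d-1)^2/(d-1)\rceil$,

$$
200\,d\,b(t)^2\le\big(3600(1+1/\zeta)^2\big)^{d-1}\le b(j).
$$

Here $j\le Ct(t+d)/d$ because $\zeta$ is bounded. This proves (15).

***Completion of the proofs.*** If $k<100\,b(4)^2$, then $n\le C$ by (15), and Theorem 2(i) follows from (ii).

Otherwise, let $L\ge1$ be the largest integer with $100\,b(4L)^2\le k$. Applying (15) with $t=4(L+1)$ gives $n\le CL(L+d)/d$, and hence $\tau^2\le C_rn^{-r}$. The design of Lemma 4 is exact on $\mathcal P_4$, so Lemma 3(c) applies at every regular $P$. Therefore

$$
\int\varepsilon(P|\nu)\,dP\le\frac{C_r}{d}\int\delta_P^2\,dP\le\frac{C_r}{kn^r},
$$

which proves Theorem 2(i).

For Theorem 3, fix $d$. Then $n\asymp k^{1/(d-1)}$ and $L\asymp k^{1/(2d-2)}$. The first lower bound follows from Theorem 1. The second follows from its proof and the inequality $\int\|E\|^2dP\ge2r^2d^2\mathcal A(\nu)$ of Lemma 1.

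For the upper bounds, note that

$$
L^{2r(d-r)}/k\asymp k^{\,r(d-r)/(d-1)-1}.
$$

This is bounded for $r\in\{1,d-1\}$ and polynomial in $k$ otherwise, so $\Lambda\le C_d\Lambda_k$. Lemma 4 gives $\sup_P\delta_P^2\le C_d\Lambda_k\eta_k$. Parts (b) and (c) of Lemma 3 then give the two upper bounds. $\square$
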